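# Sharp conditions on the initial data for the sieve estimator in diagonalizable parabolic SPDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huebner and Lototsky estimated a bounded time-dependent coefficient of a diagonalizable stochastic parabolic equation, of order $2m$ in dimension $d$, from $N$ Fourier modes. They assumed a deterministic initial condition in $H^{m-d/2}$. Keeping their conditions on the sieve, we determine how far this assumption can be relaxed. For consistency with arbitrary bases, the exact Sobolev index is $-d/2$. For asymptotic normality, no index below $m-d/2$ suffices when $d\ge 2m$ and the coefficient multiplies an operator of order at least $m$. For the Legendre sieve of dimension $N^r$ we find the exact index for consistency, which need not be monotone or continuous in $r$. In particular, for the heat equation on the three-dimensional torus started from a point source, and for $0<r<1/3$, the Legendre estimate is consistent for all measurable diffusivities with values in a given compact subinterval of $(0,\infty)$ if and only if $r\neq 2/9$.

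Key Words: Method of sieves, rough initial condition, inconsistency, Legendre polynomials, stochastic partial differential equations.

Running headline: Sieve estimation with rough initial data

AMS subject classification: 60H15, 62G05, 62G20, 41A10

## 1 Introduction

The method of sieves of Grenander (1981) maximizes a likelihood over finite dimensional spaces that grow with the amount of data. Nguyen and Pham (1982) used it for a time-dependent drift in a linear diffusion. Comte and Genon-Catalot (2020) give a more recent treatment of projection estimates based on independent diffusion paths.

For stochastic partial differential equations (SPDEs), Fourier modes take the place of independent paths. Huebner and Rozovskii (1995) developed this approach for a constant coefficient. Huebner and Lototsky (2000a), referred to below as HL, combined it with sieves to estimate the function $\theta_0$ in

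$$du=(A_0+\theta_0(t)A_1)u\,dt+dW,\qquad u(0)=u_0. \tag{1.1}$$

A kernel estimate was studied in Huebner and Lototsky (2000b). See Lototsky (2009) and Cialenco (2018) for surveys.

The consistency and asymptotic normality theorems of HL both require $u_0\in H^{m-d/2}$, a condition described there as technical. We know of no later result that weakens it for this estimate. It excludes point sources, and one might expect that it can be dropped, since larger initial values only increase the Fisher information.

We show that it cannot be dropped, and we find what can replace it. The additional information is concentrated near $t=0$. The likelihood rewards a close fit on that short interval, and the price of the fit can be an $L_2$ error that does not vanish. Under the growth conditions of HL on the sieve, we obtain the following results.

1. We characterize the deterministic initial conditions for which the consistency theorem holds with every basis. On the Sobolev scale, exactly $m$ derivatives can be saved.
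2. For the Legendre basis we find the exact Sobolev index as a function of the growth rate of the sieve.
3. For the Legendre basis and initial data such as a point source, when the information grows like a power of $N$, we identify a finite, possibly empty, list of growth rates at which consistency fails for some coefficient.
4. In the asymptotic normality theorem nothing can be saved on the Sobolev scale, for a class of equations that includes the heat equation with unknown diffusivity in dimensions $d\ge2$.

Related effects are known in regression. A change of design density can amplify the approximation error of least squares; see Shimodaira (2000), Amortila, Cao and Krishnamurthy (2024) and, for the connection with Lebesgue constants, the preprint *Beyond least squares* (2026). Risk curves with several peaks appear in Liang, Rakhlin and Zhai (2020) and Chen et al. (2020). In our problem the design is generated by the equation, depends on the unknown function, and concentrates at an endpoint, possibly on several time scales at once.

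Section 2 describes the model and Section 3 states the results. Examples are in Section 4 and proofs in Section 5.

## 2 The Model

We consider (1.1) for $t\in[0,1]$ on a smooth bounded domain or compact manifold $G$ of dimension $d$, with $W$ a cylindrical Brownian motion. The operators $A_0,A_1$ have orders $m_0,m_1$, and $2m=\max(m_0,m_1)>0$. We write $x\asymp y$ if $x/y$ lies between two positive constants for all large values of the relevant index.

Fix $\theta_-<\theta_+$. Let $\Theta$ be the set of measurable functions $[0,1]\to[\theta_-,\theta_+]$. It is a complete metric space under the norm $\|\cdot\|$ of $L_2(0,1)$. Throughout we use the hypotheses of HL in the following form.

(H1) There is a real orthonormal basis $\{\varphi_k\}$ of $L_2(G)$ with $A_0\varphi_k=\kappa_k\varphi_k$ and $A_1\varphi_k=\nu_k\varphi_k$, where $\kappa_k,\nu_k$ are real.

(H2) $|\nu_k|\asymp k^{m_1/d}$, and $-(\kappa_k+\vartheta\nu_k)\asymp k^{2m/d}$ uniformly in $\vartheta\in[\theta_-,\theta_+]$.

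The space $H^s$ has squared norm $\sum_k k^{2s/d}v_k^2$, where $v_k$ are the Fourier coefficients of $v$. The initial condition is always deterministic and belongs to $H^{-s}$ for some $s$. For $\theta_0\in\Theta$ we observe

$$du_k=-\mu_k(t)u_k\,dt+dB_k,\qquad u_k(0)=u_{0k},\qquad k\le N,$$

where $\mu_k=-(\kappa_k+\theta_0\nu_k)$ and the $B_k$ are independent standard Brownian motions.

## 3 Main Result

Let $\{h_i\}$ be an orthonormal basis of $L_2(0,1)$ consisting of bounded functions. Let $\Theta_N$ be the span of $h_1,\dots,h_{d_N}$, with $d_N$ nondecreasing. Put $X^N=\sum_{k\le N}\nu_k^2u_k^2$. The sieve maximum likelihood estimate $\hat\theta^N\in\Theta_N$ is defined by

$$\int_0^1 f\hat\theta^NX^Ndt=\sum_{k\le N}\nu_k\int_0^1 fu_k\,(du_k-\kappa_ku_k\,dt),\qquad f\in\Theta_N. \tag{3.1}$$

It is *consistent* if $\|\hat\theta^N-\theta_0\|\to0$ in probability. We use the following notations.

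(N1) $q=2(m_1-m)/d$ and $\gamma=2m/d$.

(N2) $F_N=\sum_{k\le N}k^q$, $\quad Q_{1,N}=F_N^{-2}\sum_{k\le N}k^{2q}$, $\quad Q_{2,N}=F_N^{-1}\sum_{k\le N}k^{q-\gamma}$.

(N3) $D_N=\sup_t\sum_{i\le d_N}h_i^2(t)$, and $\Pi$ is the orthogonal projection of $L_2(0,1)$ onto $\Theta_N$.

(N4) $\Lambda_j=\Lambda_j(N)=N^{\gamma j}/d_N^{2j+1}$ for $j=0,1,\dots$

The conditions of HL are:

(A1) $q\ge-1$ and $d_N\to\infty$;

(A2) $d_NQ_{1,N}\to0$;

(A3) $D_NQ_{2,N}\to0$;

(A4) $u_0\in H^{m-d/2}$;

(A5) $d_N^2Q_{1,N}\to0$;

(A6) $F_N\|\theta_0-\Pi\theta_0\|^2\to0$.

Under (A1)–(A4), HL obtain consistency. Under (A1)–(A6), they obtain asymptotic normality of $\sqrt{F_N}\,(g,\hat\theta^N-\theta_0)$ for every $g\in L_2(0,1)$. We call a sieve *admissible* if it satisfies (A1)–(A3).

**Theorem 3.1 (Arbitrary bases).** *Let $q\ge-1$ and fix $u_0$. The estimate is consistent for every admissible sieve and every $\theta_0\in\Theta$ if and only if*

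$$S_N:=F_N^{-1}\sum_{k\le N}k^qu_{0k}^2\to0. \tag{3.2}$$

*If (3.2) fails, then for each nonzero constant $\theta_0\in\Theta$ some admissible sieve gives an inconsistent estimate. Condition (3.2) holds for all $u_0\in H^{-s}$ if and only if $s\le d/2$.*

In the *Legendre sieve*, $\Theta_N$ consists of the polynomials of degree less than $d_N$, and $D_N=d_N^2$. A set is called *residual* if it contains a dense $G_\delta$ set.

**Theorem 3.2 (Legendre sieve).** *Consider an admissible Legendre sieve. Suppose that $\Lambda_{j-1}\to0$ and $\liminf\Lambda_j>0$ for some $j\ge1$. For $s>d/2$ put*

$$b=\frac{q+2s/d}{\gamma},\qquad \alpha=\min\{1,(b-2j+2)_+\},\qquad R_N=\frac{N^{q+2s/d}}{F_N}.$$

*If $R_N=O(\Lambda_j^\alpha)$, the estimate is consistent for all $(u_0,\theta_0)\in H^{-s}\times\Theta$. Otherwise it is inconsistent on a residual subset of $H^{-s}\times\Theta$.*

To make this explicit, let $q>-1$ and $d_N\asymp N^r$, where $0<r<\min\{1,\gamma/2,(q+1)/2\}$. This sieve is admissible. Put $r_j=\gamma j/(2j+1)$, choose $j$ with $r_{j-1}<r\le r_j$, and set $\delta=\gamma j-(2j+1)r\in[0,\gamma)$.

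The condition of Theorem 3.2 becomes $2s/d-1\le\delta\alpha$. Solving for $s$, and using Theorem 3.1 for $s\le d/2$, we find that consistency holds on all of $H^{-s}\times\Theta$ if and only if

$$s\le s^*(r):=\frac d2\left(1+\delta\min\left\{1,\frac{(q+1-2(j-1)\gamma)_+}{\gamma-\delta}\right\}\right). \tag{3.3}$$

**Theorem 3.3 (Exceptional growth rates).** *Let $q>-1$, put $p=(q+1)/\gamma$, and fix $u_0$ with $\sum_{k\le K}u_{0k}^2\asymp K$. For an admissible Legendre sieve, the estimate is consistent for all $\theta_0\in\Theta$ if and only if none of the sequences*

$$d_N/N^{\gamma j/(2j+1)},\qquad j\in\mathbb Z,\quad 1\le j<p/2,$$

*has a limit point in $(0,\infty)$. If one of them has such a limit point, the estimate is inconsistent on a residual subset of $\Theta$.*

**Theorem 3.4 (Asymptotic normality).** *Let $q\ge0$, $d\ge2m$ and $s<m-d/2$. There exist $u_0\in H^s$, a Legendre sieve with $d_N=\lfloor N^r\rfloor$, a coefficient $\theta_0(t)=\theta_-+(\theta_+-\theta_-)t^\beta$ with $\beta>0$, and $g\in L_2(0,1)$ such that (A1)–(A3), (A5) and (A6) hold, but the sequence $\sqrt{F_N}\,(g,\hat\theta^N-\theta_0)$ is not tight.*

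**Remark 3.5.** 1. The coefficients in the negative parts of Theorems 3.2 and 3.3 come from a category argument, and the error is bounded below along a subsequence. In Theorem 3.3 these coefficients are necessarily discontinuous at $t=0$. Example 3 below has an explicit continuous coefficient and divergence along the whole sequence.

2\. Rough initial data do not prevent consistent estimation. An admissible Haar sieve with $d_N$ a power of two is consistent for every $u_0$ and every $\theta_0\in\Theta$; see Section 5.1.

## 4 Examples

**Example 1.** Let $du=\theta_0(t)u_{xx}\,dt+dW$ on an interval, with zero boundary conditions and $\theta_->0$. Here $q=\gamma=2$, and (A4) requires $u_0\in H^{1/2}$. By Theorem 3.1, $u_0\in H^{-1/2}$ is enough for consistency. For the Legendre sieve, (3.3) gives

$$s^*(r)=\max\{1/2,\ 3(1-r)/2\},\qquad 0<r<1.$$

**Example 2.** Let $du=\theta_0(t)\Delta u\,dt+dW$ on the three-dimensional torus, with $\theta_->0$. Then $q=\gamma=2/3$ and $p=5/2$. The Legendre sieve is admissible exactly when $d_N\to\infty$ and $d_N=o(N^{1/3})$. Formula (3.3) reads

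$$s^*(r)=\begin{cases}(5-9r)/2,&0<r\le2/9,\\ (15r-1)/(15r-2),&2/9<r\le4/15,\\ 3/2,&4/15<r<1/3.\end{cases}$$

Thus $s^*$ decreases to $3/2$, jumps to $7/4$, and decreases to $3/2$ again.

Now let $u_0=\delta_{x_0}$. Pairing sines with cosines shows that $\sum_{k\le K}\varphi_k^2(x_0)\asymp K$. By Theorem 3.3, an admissible Legendre sieve is consistent on all of $\Theta$ if and only if $d_N/N^{2/9}$ has no limit point in $(0,\infty)$. In particular, $r=2/9$ is the only exponent in $(0,1/3)$ that fails.

**Example 3.** Let $du=(\Delta u+\theta_0(t)u)\,dt+dW$ on the two-dimensional torus, as in the second example of HL. Then $q=-1$ and $\gamma=1$. Take $u_0=\Delta^2\delta_{x_0}$ and $\theta_0(t)=\sqrt t$. We show in Section 5.3 that, for every admissible Legendre sieve,

$$P\left(\|\hat\theta^N-\theta_0\|\ge N^{1/2}(\log N)^{-3/2}\right)\to1. \tag{4.1}$$

With $u_0=0$, all of these estimates are consistent.

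## 5 Proof of Theorems 3.1–3.4

We need some further notations. The index $N$ is often suppressed, and $N$ is always taken large.

(N5) $n=d_N$, $F=F_N$, $\tau=N^{-\gamma}$, and $\epsilon_N=Q_{1,N}+1/F$.

(N6) $\bar u_k=Eu_k$, $v_k=u_k-\bar u_k$, and

$$Z=F^{-1}\sum_{k\le N}\nu_k^2\bar u_k^2,\qquad V=F^{-1}\sum_{k\le N}\nu_k^2Ev_k^2,\qquad w=V+Z=F^{-1}EX^N.$$

(N7) $\langle f,g\rangle_w=\int_0^1fgw\,dt$, with norm $|\cdot|_w$. The corresponding orthogonal projection onto $\Theta_N$ is $\Pi_w$, and

$$\eta_N=\|\Pi_w\theta_0-\theta_0\|.$$

(N8) The letters $c,C$ denote positive constants independent of $N$.

By (H2), uniformly in $k\ge1$, $\theta_0\in\Theta$ and $0\le t'\le t\le1$,

$$ce^{-Ck^\gamma(t-t')}\le\exp\left(-2\int_{t'}^t\mu_k\right)\le Ce^{-ck^\gamma(t-t')}. \tag{5.1}$$

Consequently

$$c-CF^{-1}\sum_{k\le N}k^qe^{-ck^\gamma t}\le V(t)\le C.$$

The subtracted term has integral at most $CQ_{2,N}$, and $f^2\le D_N\|f\|^2$ for $f\in\Theta_N$. As in HL, (A3) therefore gives

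$$|f|_w^2\ge\int_0^1f^2V\,dt\ge c\|f\|^2,\qquad f\in\Theta_N. \tag{5.2}$$

Since $D_N\ge n$ and $Q_{2,N}\ge1/F$, admissibility also gives $n\epsilon_N\to0$.

The first step removes the randomness. It refines the decomposition of the information matrix in HL so that no bound on $u_0$ is needed.

**Proposition 5.1.** *For an admissible sieve and any $u_0$,*

$$\|\hat\theta^N-\Pi_w\theta_0\|=O_P\big(\sqrt{n/F}+\sqrt{\epsilon_N}\,\eta_N\big). \tag{5.3}$$

*In particular, the estimate is consistent if and only if $\eta_N\to0$. For deterministic $g_N$ with $\|g_N\|\le1$,*

$$(g_N,\hat\theta^N-\Pi_w\theta_0)=O_P\big(F^{-1/2}(1+n\sqrt{\epsilon_N})+\sqrt{\epsilon_N}\,\eta_N\big). \tag{5.4}$$

**Proof.** Put

$$Y=X^N/F-w=F^{-1}\sum_{k\le N}\nu_k^2(2\bar u_kv_k+v_k^2-Ev_k^2).$$

The $v_k$ are independent and Gaussian, and $\nu_k^2Ev_k^2\le Ck^q$. Moreover, $F^{-1}\max_{k\le N}k^q$ equals $1/F$ if $q<0$ and is of order $1/N\asymp Q_{1,N}$ if $q\ge0$. Hence $EY^2\le C\epsilon_N(1+Z)$.

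Set $\Gamma=Y^2/(1+Z)$, so that $E\Gamma(t)\le C\epsilon_N$. By (5.2) and the Cauchy–Schwarz inequality, for $f\in\Theta_N$ and bounded $g$,

$$\left|\int fgY\,dt\right|\le C|f|_w\left(\int g^2\Gamma\,dt\right)^{1/2}. \tag{5.5}$$

Define an operator $\mathcal E$ on $(\Theta_N,|\cdot|_w)$ by $\langle\mathcal Eg,f\rangle_w=\int fgY\,dt$. For $g\in\Theta_N$ we have $g^2\le\|g\|^2\sum_{i\le n}h_i^2$, and $E\int\Gamma\sum_{i\le n}h_i^2\,dt\le Cn\epsilon_N$. Thus $\|\mathcal E\|=O_P(\sqrt{n\epsilon_N})=o_P(1)$.

Equation (3.1) is equivalent to $(I+\mathcal E)(\hat\theta^N-\Pi_w\theta_0)=\xi_1+\xi_2$, where $\xi_1,\xi_2\in\Theta_N$ satisfy

$$\langle\xi_1,f\rangle_w=\int f(\theta_0-\Pi_w\theta_0)Y\,dt,\qquad \langle\xi_2,f\rangle_w=F^{-1}\sum_{k\le N}\nu_k\int fu_k\,dB_k.$$

By (5.5), $|\xi_1|_w=O_P(\sqrt{\epsilon_N}\,\eta_N)$. The Itô isometry gives $E\langle\xi_2,f\rangle_w^2=|f|_w^2/F$, and so $E|\xi_2|_w^2=n/F$. This proves (5.3).

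By (5.2), the functional $(g_N,\cdot)$ on $\Theta_N$ equals $\langle\tilde g_N,\cdot\rangle_w$ with $|\tilde g_N|_w\le C$. The left side of (5.4) is then $\langle\tilde g_N,\xi_2\rangle_w+O_P(\|\mathcal E\||\xi_2|_w+|\xi_1|_w)$, which has the stated order. □

### 5.1 Consistency for arbitrary bases

By (5.1),

$$cS_N-o(1)\le\int_0^1Z\,dt\le CS_N.$$

Since $u_{0k}$ grows at most polynomially, $Z\to0$ uniformly on $[a,1]$ for every $a>0$.

**1. Sufficiency.** Fix $f\in\bigcup_N\Theta_N$. By (5.2),

$$c\|\Pi_w\theta_0-f\|^2\le|\theta_0-f|_w^2\le C\|\theta_0-f\|^2+\int(\theta_0-f)^2Z\,dt. \tag{5.6}$$

The last term tends to zero under (3.2). Such functions $f$ are dense, so $\eta_N\to0$.

**2. Necessity.** Let $\theta_0$ be a nonzero constant, and suppose that $\limsup\int Z\,dt>\varepsilon>0$. Take a dense sequence $f_i$ in $L_2(0,1)$ of bounded functions, each vanishing near zero. We build the basis in stages.

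At stage $i$, extend the functions already chosen to an orthonormal basis of the space $\mathcal H$ spanned by them and $f_i$. All elements of $\mathcal H$ vanish on some $[0,a]$ with $a<1/2$. Choose a bounded $g$ supported in $[1/2,1]$, with $\|g\|=1$, orthogonal to $\mathcal H$ and to the constants. The next basis function will be $h/\|h\|$, where

$$h=g+\mathbf 1_{[a',a]},\qquad 0<a'<a.$$

Its supremum norm is at most $\|g\|_\infty+1$, whatever $a'$ is. Since $Q_{1,N},Q_{2,N}\to0$, we can first choose $N_i>N_{i-1}$ so that two things hold: the space $\mathcal H\oplus\mathbb Rh$ satisfies $d_NQ_{1,N}+D_NQ_{2,N}<1/i$ for all $N\ge N_i$, and $\int_0^aZ\,dt>\varepsilon$ at $N=N_i$. We then choose $a'$ so that $\int_{a'}^aZ\,dt>\varepsilon$ at $N=N_i$. Using this space for $N_i\le N<N_{i+1}$ gives an admissible sieve.

At $N=N_i$, write $\Pi_w\theta_0=f+xh$ with $f\in\mathcal H$. Then $x=(\Pi_w\theta_0-\theta_0,g)$, so $|x|\le\eta_N$. The equation $\langle\theta_0-\Pi_w\theta_0,h\rangle_w=0$ gives

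$$(|\theta_0|-\eta_N)\varepsilon\le|\theta_0-x|\int_{a'}^aw\,dt=\left|\int g(\theta_0-\Pi_w\theta_0)w\,dt\right|\le C\eta_N.$$

Hence $\eta_{N_i}\ge c$.

**3. The Sobolev index.** The ratios $k^{q+1}/F_N$, $k\le N$, are bounded and tend to zero for fixed $k$. By dominated convergence, $\sum k^{-1}u_{0k}^2<\infty$ implies (3.2). On the other hand, $u_{0k}\equiv1$ belongs to $H^{-s}$ for every $s>d/2$ and has $S_N=1$. Theorem 3.1 is proved.

We also verify Remark 3.5. In Theorem 3.3, $S_N$ is bounded. If $\theta_0$ is continuous at zero, apply (5.6) with polynomials $f$ such that $f(0)=\theta_0(0)$. These are dense in $L_2(0,1)$, and the last term again tends to zero.

For the Haar sieve, $\Pi_w$ takes weighted averages over dyadic cells. For fixed dyadic $a>0$ and large $N$, we have $c\le w\le C$ on $[a,1]$. Therefore $\eta_N\le C\sqrt a+C\|\theta_0-\Pi\theta_0\|$, and $\eta_N\to0$.

### 5.2 Consistency for the Legendre sieve

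From now on the sieve is an admissible Legendre sieve. Since $Q_{2,N}\ge\tau$,

$$n^2\tau=\Lambda_{i}/\Lambda_{i+1}\to0.$$

We use two classical facts, recalled in the Appendix. First, a polynomial $f$ of degree at most $2n$ satisfies

$$\|f^{(i)}\|_\infty\le C_in^{2i+1}\|f\|. \tag{5.7}$$

Second, for each fixed integer $\ell\ge1$ there is a polynomial $\chi$ of degree at most $n/2$ such that, on $[0,1]$,

$$0\le\chi\le1,\qquad 1-\chi(t)\le Cn^2t,\qquad \chi(t)\le C(1+n^2t)^{-\ell}. \tag{5.8}$$

We fix $\ell$ larger than every exponent used below. As $1+t/\tau\le(n^2\tau)^{-1}(1+n^2t)$, we get

$$\|\chi(t)(1+t/\tau)^i\|\le C\Lambda_i. \tag{5.9}$$

We shall split the modes into two groups, so that $Z=Z'+Z''$ with $0\le Z''\le1$. The rescaled weight of the first group is

$$\omega(y)=\tau Z'(\tau y),\qquad 0\le y\le1/\tau.$$

Integrals in $y$ without limits are taken over this interval.

**Lemma 5.2.** *Let $J\ge0$, $\Lambda_J\to0$ and $1\le L=L_N\le1/\tau$. Put*

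$$I_1=\int_L^{1/\tau}(1+y)^{2J}\omega\,dy,\qquad I_2=(n^2\tau)^2\int_0^L(1+y)^{2J+2}\omega\,dy,$$

$$I_3=\sup_{e\in\Theta_N,\ |e|_w\le1}\ \inf_{\deg Q\le J}\int_0^L|e(\tau y)-Q(y)|(1+y)^J\omega\,dy.$$

*Then $\limsup\eta_N\le C\limsup(\sqrt{I_1}+\sqrt{I_2}+I_3)$, where $C$ does not depend on $L$ or on the splitting.*

**Proof.** Given $\varepsilon>0$, choose a polynomial $f$ such that $\rho=\theta_0-f$ satisfies $\|\rho\|\le\varepsilon$ and $\|\rho\|_\infty\le C$, with $C$ independent of $\varepsilon$. Let $U$ minimize $\int_0^L(\rho(\tau y)-U(y))^2\omega\,dy$ among polynomials of degree at most $J$. Take $U=0$ if $\omega=0$. We claim that

$$|U(y)|\le C(1+y)^J,\qquad y\ge0. \tag{5.10}$$

By (5.1), $\omega(y)\le C\omega(y')$ whenever $y'\le\max(y,1)$. Hence on $[0,L]$ the function $\omega$ is comparable to

$$\omega^*(y)=\sup\{\omega(z):\max(y,1)\le z\le L\}.$$

This function is nonincreasing and is constant on $[0,1]$. It is therefore a mixture of indicators $\mathbf 1_{[0,a]}$ with $a\ge1$. For each such $a$, scaling and equivalence of norms on polynomials of degree at most $J$ give $aU^2(y)\le C(1+y)^{2J}\int_0^aU^2$. Integrating over the mixture,

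$$U^2(y)\int_0^L\omega\le C(1+y)^{2J}\int_0^LU^2\omega\le C(1+y)^{2J}\|\rho\|_\infty^2\int_0^L\omega.$$

This proves (5.10).

The function $f_1(t)=\chi(t)U(t/\tau)$ belongs to $\Theta_N$, and $\|f_1\|\le C\Lambda_J$ by (5.9). For $e=\Pi_w\rho-f_1$ we have

$$|e|_w^2=\int e(\rho-f_1)(V+Z'')\,dt+\int e(\rho-f_1)Z'\,dt.$$

The first integral is at most $C|e|_w(\varepsilon+\Lambda_J)$. The part of the second over $t>L\tau$ is at most $C|e|_w\sqrt{I_1}$.

For $t\le L\tau$, write $\rho-f_1=(\rho-U(t/\tau))+(1-\chi)U(t/\tau)$. The first summand is orthogonal on this interval, with weight $Z'$, to polynomials of degree at most $J$. It therefore contributes at most $C|e|_wI_3$. By (5.8), the second contributes at most $C|e|_w\sqrt{I_2}$.

Finally, $\eta_N\le\|e\|+\|f_1\|+\varepsilon$. Apply (5.2), and let $N\to\infty$ and then $\varepsilon\to0$. □

Suppose in addition that $\liminf\Lambda_{J+1}>0$. Take $L=\max(1,\Lambda_{J+1})$, so that $n^2\tau L\to0$, and put

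$$I_0=\int(1+y)^{2J}\min\{1,(1+y)/L\}\,\omega\,dy.$$

Then $I_1+I_2\le CI_0$. In $I_3$, choose for $Q$ the Taylor polynomial of $e(\tau y)$ at zero. By (5.2) and (5.7), $|e(\tau y)-Q(y)|\le Cy^{J+1}/\Lambda_{J+1}$, so $I_3\le CI_0$. Thus

$$\limsup\eta_N\le C\limsup\big(I_0+\sqrt{I_0}\big). \tag{5.11}$$

**1. Sufficiency in Theorem 3.2.** Let $J=j-1$ and $R_N=O(\Lambda_j^\alpha)$. Since $R_N\to\infty$, we have $\alpha>0$, and hence $2J+\alpha\le b$. Fix $k_0$ and let $Z''$ consist of the modes $k\le k_0$. By (5.1),

$$I_0\le L^{-\alpha}\int(1+y)^b\omega\,dy\le\frac{C}{L^\alpha F}\sum_{k_0<k\le N}k^qu_{0k}^2\,(N/k)^{\gamma b}\le\frac{CR_N}{L^\alpha}\sum_{k>k_0}k^{-2s/d}u_{0k}^2.$$

Apply (5.11) and let $k_0\to\infty$.

**2. Sufficiency in Theorem 3.3.** Take $Z''=0$. By (A.2) in the Appendix,

$$Z(t)\asymp\tau^p(t+\tau)^{-p-1},\qquad\omega(y)\asymp(1+y)^{-p-1}. \tag{5.12}$$

By hypothesis, every subsequence has a further subsequence along which each $\Lambda_i$, $0\le i<p/2$, tends to zero or to infinity. It suffices to work along such a subsequence. Let $J<p/2$ be the largest index with $\Lambda_J\to0$; it exists because $\Lambda_0=1/n$.

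If $J+1<p/2$, then $\Lambda_{J+1}\to\infty$. Dominated convergence gives $I_0\to0$, and (5.11) applies.

Now let $J+1\ge p/2$, and use Lemma 5.2 with $L$ fixed. Then $I_1\le CL^{2J-p}$ and $I_2\to0$. It remains to show that $I_3\to0$, since we can then let $L\to\infty$.

Take any $e_N\in\Theta_N$ with $|e_N|_w\le1$. By (5.8) and (5.12),

$$\|e_N\chi\|^2\le C\int e_N^2(1+n^2t)^{-p-1}dt\le Cn^{-2p-2}\int e_N^2(\tau+t)^{-p-1}dt\le Cn^{-2p-2}\tau^{-p}.$$

For $G_N(y)=(e_N\chi)(\tau y)$, (5.7) and (5.12) now give

$$\sup_{0\le y\le1/\tau}|G_N^{(J+2)}(y)|\le C(n^2\tau)^{J+2-p/2}\to0,\qquad\int G_N^2(1+y)^{-p-1}dy\le C.$$

So every subsequence of $G_N$ has a further subsequence converging locally uniformly to a polynomial $Q$. By Fatou's lemma, $\int_0^\infty Q^2(1+y)^{-p-1}dy<\infty$. Hence $\deg Q<p/2$, that is, $\deg Q\le J$. Since $\chi(\tau y)\to1$ uniformly on $[0,L]$, also $e_N(\tau y)\to Q(y)$ uniformly there. This proves that $I_3\to0$.

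### 5.3 Inconsistency for the Legendre sieve

In the next lemma $u_0$ and $\theta_0$ may depend on $N$. Fix $j\ge1$ and put $J=j-1$. Suppose that

$$\theta_0=f+\rho,\qquad f\in\Theta_N,\qquad\rho(t)=a\psi(t/\tau),\qquad a>0,$$

where either $\psi(y)=e^{-y}$, or $\psi(y)=y^\beta$ with a noninteger $\beta\in(0,j)$. Put $\zeta_N=n^{-2j-1}\|(\Pi\rho)^{(j)}\|_\infty$.

**Lemma 5.3.** *(a) Let $M=M_N>0$. If $\omega\ge c_1M$ on $[0,1]$ and $\int(1+y)^{2j}\omega\,dy\le C_1M$, then*

$$\eta_N+\zeta_N\ge ca\min(M/\Lambda_j,\ \Lambda_j).$$

*(b) Let $\psi(y)=e^{-y}$, $L=\Lambda_j\to\infty$ and $\Lambda_J\to0$. If*

$$c_1\big(\mathbf 1_{[0,1]}(y)+L^{-2J-1}\mathbf 1_{[0,L]}(y)\big)\le\omega(y)\le C_1\big(e^{-c_1y}+L^{-2J-1}e^{-c_1y/L}\big),$$

*then $\eta_N+\zeta_N\ge ca$.*

*In both cases $c$ depends only on the model and on $j,\psi,c_1,C_1$.*

**Proof.** Put $\tilde\omega(y)=\chi(\tau y)\omega(y)$, and let $\pi_i$ be its monic orthogonal polynomials. The function $g(t)=\chi(t)\pi_j(t/\tau)$ belongs to $\Theta_N$, so $\langle\rho-\Pi_w\rho,g\rangle_w=0$. Since $V+Z''\le C$ and $\|\rho-\Pi_w\rho\|=\eta_N$,

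$$\left|\int\pi_j(y)\big(a\psi(y)-(\Pi_w\rho)(\tau y)\big)\tilde\omega\,dy\right|\le C\|g\|\eta_N.$$

We have $\|\Pi_w\rho-\Pi\rho\|\le\eta_N$, so (5.7) gives $\|(\Pi_w\rho)^{(j)}\|_\infty\le Cn^{2j+1}(\eta_N+\zeta_N)$. Subtract from $(\Pi_w\rho)(\tau y)$ its Taylor polynomial of degree $J$, which is orthogonal to $\pi_j$. This yields

$$a\left|\int\pi_j\psi\tilde\omega\,dy\right|\le C(\eta_N+\zeta_N)\left(\|g\|+\Lambda_j^{-1}\int|\pi_j|y^j\tilde\omega\,dy\right). \tag{5.13}$$

(a) We have $\chi(\tau y)\ge1/2$ on $[0,1]$. Hence the Gram matrix of $1,y,\dots,y^j$ for the weight $\tilde\omega/M$ is bounded and has a bounded inverse. So $\pi_j$ has bounded coefficients, and its zeros, which are simple, lie in a fixed interval $(0,C)$.

Interpolate $\psi$ at these zeros by a polynomial of degree less than $j$. Orthogonality and the Lagrange remainder formula give

$$\int\pi_j\psi\tilde\omega\,dy=\int\pi_j^2(y)\,\frac{\psi^{(j)}(z_y)}{j!}\,\tilde\omega\,dy,\qquad 0<z_y\le\max(y,C).$$

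The derivative $\psi^{(j)}$ has constant sign and is bounded away from zero on bounded subsets of $(0,\infty)$. Restricting the integral to $[0,1]$, we obtain

$$\left|\int\pi_j\psi\tilde\omega\,dy\right|\ge cM. \tag{5.14}$$

By (5.9), the last factor in (5.13) is at most $C(\Lambda_j+M/\Lambda_j)$. This proves (a).

(b) Now $\chi(\tau y)\ge1/2$ on $[0,L]$, because $n^2\tau L=\Lambda_J\to0$. Therefore

$$\int(1+y)^{2J}\tilde\omega\,dy\le C,\qquad\int y^{2J+1}\tilde\omega\,dy\asymp L,\qquad\int y^{2J+2}\tilde\omega\,dy\le CL^2.$$

As in (a), the polynomials $\pi_0,\dots,\pi_J$ have bounded coefficients and norms of order one, and (5.14) holds for $\pi_J$ with $M=1$. In the expansion

$$\pi_j=y^j-\sum_{i\le J}x_i\pi_i,\qquad x_i=\frac{\int y^j\pi_i\tilde\omega\,dy}{\int\pi_i^2\tilde\omega\,dy},$$

we thus have $x_i=O(1)$ for $i<J$ and $x_J\asymp L$. Since $y^ie^{-y}$ is bounded, it follows that $|\int\pi_j\psi\tilde\omega\,dy|\ge cL-C$.

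Also $|\pi_j|\le y^j+CL(1+y)^J$. Hence $\|g\|\le C(\Lambda_j+L\Lambda_J)\le CL$ and $\int|\pi_j|y^j\tilde\omega\,dy\le CL^2$. Substitution in (5.13) proves (b). □

We say that mode $k$ has *mass* $M$ if $u_{0k}^2=MFk^{-q}$. Put $l=(N/k)^\gamma$. By (5.1), for large $k$ such a mode contributes to $\omega$ a function between

$$cMl^{-1}e^{-Cy/l}\quad\text{and}\quad CMl^{-1}e^{-cy/l}. \tag{5.15}$$

In the notation of Theorem 3.2, it contributes $Ml^b/R_N$ to the squared $H^{-s}$ norm.

**1. Necessity in Theorem 3.2.** We use the category argument familiar from the Banach–Steinhaus theorem. For fixed $N$, the weight $w$ depends continuously, in the supremum norm, on $(u_0,\theta_0)\in H^{-s}\times\Theta$. By (5.2), $\eta_N$ is continuous on this complete space. It suffices to find $c_0>0$ such that the open set $\bigcup_{N\ge N_0}\{\eta_N>c_0\}$ is dense for every $N_0$.

Put $a=(\theta_+-\theta_-)/2$. Consider pairs $(u^*,f)$ in which $u^*$ has finitely many nonzero modes and $f$ is a polynomial with $\theta_-<f<\theta_+$ on $[0,1]$ and $f(0)<\theta_-+a$. These pairs are dense. For such a pair set

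$$\theta_0=f+ae^{-t/\tau}.$$

This function belongs to $\Theta$ for large $N$ and tends to $f$ in $L_2$. By (5.7), $\zeta_N\le C\sqrt\tau\to0$. Let the modes of $u^*$ form $Z''$. Work along a subsequence on which $R_N/\Lambda_j^\alpha\to\infty$ and $\Lambda_j$ is either bounded or tends to infinity.

If $\alpha=1$ or $\Lambda_j$ is bounded, add to $u^*$ the mode $N$ with mass $\Lambda_j$. The perturbation has squared norm $\Lambda_j/R_N\to0$. Lemma 5.3(a) gives $\eta_N\ge c$.

Otherwise $\alpha<1$ and $L=\Lambda_j\to\infty$. Add the mode $N$ with mass $1$ and the mode $k=\lceil NL^{-1/\gamma}\rceil$ with mass $L^{-2J}$. Since $L\tau\to0$, we have $k\to\infty$ and $(N/k)^\gamma\asymp L$. The perturbation has squared norm at most

$$C(1+L^{b-2J})/R_N\le CL^\alpha/R_N\to0.$$

By (5.15) and Lemma 5.3(b), $\eta_N\ge c$.

In both cases $c$ does not depend on $(u^*,f)$. Theorem 3.2 is proved.

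**2. Necessity in Theorem 3.3.** Along a subsequence, $\Lambda_j\asymp1$ for some $1\le j<p/2$. By (5.12), which is uniform in $\theta_0$, Lemma 5.3(a) applies with $M=1$ and $Z''=0$. Thus $\eta_N\ge c$ at $\theta_0=f+ae^{-t/\tau}$. The same category argument, now in $\Theta$ alone, completes the proof of Theorem 3.3.

**3. Proof of (4.1).** In Example 3, $\sum_{k\le K}u_{0k}^2\asymp K^5$. By (A.2), $\omega\asymp M(1+y)^{-5}$ with $M=N^4/\log N$. Apply Lemma 5.3(a) with $j=1$, $\psi(y)=\sqrt y$ and $a=N^{-1/2}$. Here $\Lambda_1=N/n^3$, and $\zeta_N\le C$ by (5.7). Hence $\eta_N\ge c\sqrt N/n^3-C$. Condition (A3) means $n^2=o(\log N)$, so (4.1) follows from (5.3).

### 5.4 Asymptotic Normality

The assumptions of Theorem 3.4 give $\gamma\le1$, $p=(q+1)/\gamma\ge1$ and $\gamma-1-2s/d>0$. Fix an integer $j>p$. Choose $r\in(\gamma/4,\gamma/2)$ so that

$$(2j+1)(\gamma-2r)<\gamma-1-2s/d, \tag{5.16}$$

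and let $n=\lfloor N^r\rfloor$. This sieve is admissible. Since $r<1/2$ and $\epsilon_N\le C/N$, we have $n^2\epsilon_N\to0$, and in particular (A5) holds.

Define $\beta_0$ by $r(2\beta_0+1)=(q+1)/2$. Then $0<\beta_0<j$. Choose a noninteger $\beta\in(\beta_0,j)$ with

$$2r(\beta-\beta_0)<(\gamma-2r)(j-\beta), \tag{5.17}$$

and put $\theta_0=\theta_-+(\theta_+-\theta_-)t^\beta$. By (A.1), both $\|\theta_0-\Pi\theta_0\|$ and $\zeta_N$ are $O(n^{-2\beta-1})=o(F^{-1/2})$. Thus (A6) holds.

Let the nonzero modes of $u_0$ be $N_1<N_2<\cdots$, where mode $N_i$ has mass $\Lambda_j^2$ at $N=N_i$. Its contribution to the squared $H^s$ norm is of order

$$N_i^{\,2s/d+1-\gamma+(2j+1)(\gamma-2r)}.$$

The exponent is negative by (5.16). If the $N_i$ grow fast enough, then $u_0\in H^s$, and at $N=N_i$ the earlier modes form a weight $Z''\le1$.

Apply Lemma 5.3(a) with $M=\Lambda_j^2$ and $a=(\theta_+-\theta_-)\tau^\beta$. By (5.17), along $N=N_i$,

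$$\sqrt F\,\eta_N\ge c\sqrt F\,\tau^\beta\Lambda_j-o(1)\ge cN^{(\gamma-2r)(j-\beta)-2r(\beta-\beta_0)}-o(1)\to\infty.$$

For the unit vectors $g_N=(\Pi_w\theta_0-\theta_0)/\eta_N$, (5.4) gives

$$\sqrt F\,(g_N,\hat\theta^N-\theta_0)=\sqrt F\,\eta_N(1+o_P(1))+O_P(1)\to\infty \tag{5.18}$$

in probability along this sequence.

Suppose that $\sqrt F\,(g,\hat\theta^N-\theta_0)$ were tight for every fixed $g$. The sets

$$\mathcal G_k=\left\{g:\ P\big(\sqrt F\,|(g,\hat\theta^N-\theta_0)|>k\big)\le1/4\text{ for all }N=N_i\right\}$$

are closed by Fatou's lemma, and they would cover $L_2(0,1)$. By Baire's theorem, some $\mathcal G_k$ contains a ball. Taking differences of its elements, we find $\varepsilon>0$ such that

$$P\big(\sqrt F\,|(g,\hat\theta^N-\theta_0)|>2k\big)\le1/2$$

for all $\|g\|\le\varepsilon$ and all $N=N_i$. This contradicts (5.18) and proves Theorem 3.4.

## Appendix

**Polynomial estimates.** The orthonormal Legendre polynomial of degree $k$ on $[0,1]$ is $\sqrt{2k+1}\,P_k(2t-1)$, where $|P_k|\le1$. Hence a polynomial $f$ of degree $k$ satisfies $\|f\|_\infty\le(k+1)\|f\|$. Markov's inequality on $[0,1]$ states that $\|f'\|_\infty\le2k^2\|f\|_\infty$; see DeVore and Lorentz (1993, Chapter 4). Together these give (5.7).

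For (5.8) we use a kernel of Jackson type. Put $k=\lfloor n/(2\ell)\rfloor$ and

$$\chi(t)=\left(\frac{\sin kx}{k\sin x}\right)^{2\ell},\qquad t=\sin^2x.$$

This is a polynomial in $t$ of degree $\ell(k-1)$. It satisfies $\chi(0)=1$ and $0\le\chi\le\min\{1,(k^2t)^{-\ell}\}$. Markov's inequality gives $1-\chi\le Cn^2t$.

By Rodrigues' formula,

$$\int_0^1t^\beta P_k(2t-1)\,dt=\frac{\beta(\beta-1)\cdots(\beta-k+1)}{(\beta+1)\cdots(\beta+k+1)}=O(k^{-2\beta-2}).$$

The orthonormal coefficients of $t^\beta$ are therefore $O(k^{-2\beta-3/2})$. By Markov's inequality, the $j$-th derivative of the $k$-th basis function is $O(k^{2j+1/2})$. Summing, for $0<\beta<j$,

$$\|t^\beta-\Pi t^\beta\|\le Cn^{-2\beta-1},\qquad\|(\Pi t^\beta)^{(j)}\|_\infty\le Cn^{2j-2\beta}. \tag{A.1}$$

**Asymptotics of the weight.** Let $q\ge-1$ and $\sum_{k\le K}u_{0k}^2\asymp K^{1+\lambda}$ with $\lambda\ge0$. Put $\sigma=q+\gamma+1+\lambda>0$. Then, uniformly in $t\in[0,1]$ and $\theta_0\in\Theta$,

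$$F_NZ(t)\asymp(t+\tau)^{-\sigma/\gamma}. \tag{A.2}$$

For the upper bound, group the modes into dyadic blocks and use (5.1):

$$F_NZ(t)\le C\sum_{1\le2^i\le N}2^{i\sigma}e^{-c2^{i\gamma}t}\le C\min(N^\sigma,t^{-\sigma/\gamma}).$$

For the lower bound, the hypothesis provides $\varepsilon>0$ and $K_0$ such that $\sum_{\varepsilon K<k\le K}u_{0k}^2\ge cK^{1+\lambda}$ for all $K\ge K_0$. Enlarge $K_0$ so that the bounds in (H2) hold for $k>\varepsilon K_0$, and take $K=\min(N,K_0t^{-1/\gamma})$. By (5.1), the modes $\varepsilon K<k\le K$ alone contribute at least $cK^\sigma\ge c(t+\tau)^{-\sigma/\gamma}$.
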